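\documentclass{llncs}
\usepackage{amssymb, amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cir}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\pagestyle{headings}
\mainmatter
\title{Characterising Document Indistinguishability for Word-by-Word Mechanisms up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Characterising Document Indistinguishability}
\institute{}
\maketitle

\begin{abstract}
A document is commonly obfuscated by passing each word through an $\epsilon d$-private mechanism and releasing the resulting bag. The Word Mover's Distance bounds what this reveals, but it can overstate the required noise by a power of the document length. In this paper we consider any finite metric vocabulary and any two documents of equal length $n$. We determine, up to a factor polylogarithmic in $n$, the value of $\epsilon$ below which all such mechanisms make the two documents statistically indistinguishable. It is the reciprocal of a new transport cost, in which nearby words share work and words may be split only inside well-connected sets called cores. Above the threshold, an explicit mechanism depending on the pair separates the documents with advantage $0.99$. For documents differing in one word, the criterion reduces to membership of a common core. In that case the converse also holds for the Laplace mechanism, with a further factor of the embedding dimension.
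\keywords{generalised differential privacy, author obfuscation, word mover's distance, amplification by shuffling}
\end{abstract}

\section{Introduction}

Generalised differential privacy~\cite{CABP} has become a common basis for privatising text. Much of this work rests on a construction of Fernandes, Dras and McIver~\cite{FDM18,FDM19}. A word mechanism $K$ is applied independently to each word of a document $x$, and the outputs are released as an unordered bag. We write $K^*(x)$ for the law of this bag.

The mechanism $K$ is \emph{$\epsilon d$-private} if, for all words $v,w$ and events $Z$,
\[
  K(v)(Z)\le e^{\epsilon d(v,w)}K(w)(Z).
\]
Fernandes et al.\ showed that any two documents of length $n$ then satisfy
\[
  K^*(x)(Z)\le e^{\epsilon n\,d_W(x,x')}K^*(x')(Z),
\]
where $d_W$ is the Word Mover's Distance with mass $1/n$ on each word. Their proof matches the words of $x$ one to one with those of $x'$. By the Birkhoff--von Neumann theorem, splitting words would not give a cheaper transport.

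This is only a sufficient condition, and it leaves open which documents can actually be mistaken for one another. In this paper we answer that question for the same class of mechanisms, up to logarithmic factors. We define a quantity $D(x,x')$, the \emph{Crowd Mover's Cost}, from the metric and the two documents alone. For every finite vocabulary and all documents of equal length $n$ we prove the following, with absolute constants $c,C>0$.
\begin{enumerate}
\item Let $0<\alpha\le1$ and $0<\delta\le1/2$. If $\epsilon D(x,x')\le c\alpha^3/\ln^4(2n/\delta)$, then \emph{every} $\epsilon d$-private $K$ makes $x$ and $x'$ $(\alpha,\delta)$-indistinguishable (Theorem~\ref{thm:upper}).
\item If $\epsilon D(x,x')\ge C\ln^3(2n)$, then \emph{some} $\epsilon d$-private $K$ gives output laws at total variation distance above $0.99$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Nothing is assumed about the dimension, the diameter or the word frequencies.

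For the new cost, whole-word transport and fractional transport are no longer equivalent. We give examples in which one-to-one matching and unrestricted splitting each miss the threshold by a power of $n$. The correct rule is to allow splitting only inside certain well-connected sets of words, which we call cores. In particular, replacing a single word by another is hidden when the two lie in a common core and, up to logarithmic factors, only then (Theorem~\ref{thm:single}).

\section{Problem Description}

An author releases an obfuscated document, and an adversary tries to decide whether it came from $x$ or from $x'$. These might be two versions of a text which differ in the word choices that identify its writer. We ask how much noise is needed before no test on the released bag can do this.

\subsection{Model}

The adversary knows $x$, $x'$ and $K$, and is computationally unbounded. The documents have the same length, since the bag reveals the length. The outputs of $K$ may lie in any measurable space. We write $\TV$ for total variation distance, and $\mu\approx_{\alpha,\delta}\nu$ if
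\[
 \mu(Z)\le e^{\alpha}\nu(Z)+\delta \quad\text{and}\quad \nu(Z)\le e^{\alpha}\mu(Z)+\delta
\]
for all events $Z$. Like the theorem of~\cite{FDM18}, our guarantee should follow from the $\epsilon d$-privacy of $K$ alone. The limit of any such guarantee is the threshold
\[
 \epsilon^*(x,x')=\sup\{\epsilon:\ \TV(K^*(x),K^*(x'))\le \tfrac12 \text{ for all $\epsilon d$-private } K\}.
\]
We determine $\epsilon^*$ within a factor $O(\ln^7(2n))$. A particular mechanism may hide more than the least private member of its class. We have not optimised the logarithms, and we do not give an algorithm for computing $D$ in general.

\subsection{Existing Guarantees}

Mattern et al.~\cite{MWK} criticise word-level privacy because its guarantee weakens with document length. Discarding word order is a form of shuffling, which is known to amplify privacy~\cite{EFM,BBGN,FMT}. Imola et al.~\cite{ICC} use this, for vocabularies of diameter at most $1$, to replace the factor $n$ above by $O(\sqrt{ne^{\epsilon}\ln(n/\delta)})$ in an approximate guarantee. Their bound depends on the pair only through $d_W$ and $n$.

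For fixed datasets, Han and Niles-Weed~\cite{HNW} bound the effect of changing one input in terms of the capacity and diameter of the channel. Shvets~\cite{Shv} finds exact asymptotics for binary inputs and a fixed channel of full support, where a linear score is asymptotically optimal. Closest in spirit is the work of Peres and Sly~\cite{PS}. They show that deleting a point from a Gaussian perturbed integer lattice, in dimension at least $3$, cannot be detected with certainty when the noise is large. We know of no earlier two-sided result for arbitrary pairs of documents on an arbitrary metric.

Several of our tools are borrowed. The energy below is a relative of congested transport~\cite{CJS} and of vertex extremal length~\cite{HS}. We use ball growing~\cite{Awe}, the decomposition of one report into clones of another~\cite{BBGN,FMT}, lattice smoothing~\cite{MR}, and the switching of alternating paths in pairs of matchings~\cite{JS}. The role of cores was suggested by the splitting of a lattice into a dense sublattice and a sparse quotient~\cite{RS}.

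\section{Preliminaries}

Throughout, $(\V,d)$ is a finite metric space and $x,x'$ are bags of $n$ words. We treat bags as vectors in $\mathbb{R}^{\V}$ and write $[v]$ for the bag containing only $v$. When convenient we list the words of $x$ as $x_1,\dots,x_n$. We put $\ell=\ln(2n)$. All implied constants are absolute.

We call the $2n$ word occurrences in $x$ and $x'$ \emph{tokens}. Token $k$ is an occurrence of the word $t_k$, and $T$ is the set of words which occur. Given a \emph{range} $r>0$, we let $B_k=\{v\in\V: d(v,t_k)\le r\}$.

\begin{definition}{(Flow)}
A \emph{flow} $j$ of range $r$ gives each token $k$ a \emph{job} $j_k\in\mathbb{R}^{\V}$, which is supported on $B_k$ and sums to zero. Its \emph{boundary} and \emph{energy} are
\[
 \partial j=\sum_k j_k \qquad\text{and}\qquad \En(j)=\sum_k\|j_k\|_1^2 .
\]
The flow is \emph{whole} if its entries are integers, and is a \emph{circulation} if $\partial j=0$. It is \emph{carried by} a set of tokens if all other tokens have job zero.
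\end{definition}

\begin{definition}{(Core)}
A set $C$ of tokens is a \emph{$\lambda$-core} with root $o\in C$ if, for each $k\in C$, some flow carried by $C$ has boundary $[t_k]-[t_o]$ and energy at most $\lambda$. Let $\Cir_{r,\lambda}$ be the real linear span of the circulations carried by $\lambda$-cores. A flow $j$ is \emph{$\lambda$-admissible} if $j-J\in\Cir_{r,\lambda}$ for some whole flow $J$.
\end{definition}

A union of $\lambda$-cores with a common root is a $\lambda$-core, so each root has a largest one. If $B_k$ meets $B_l$ then $\{k,l\}$ is an $8$-core. For $\lambda\ge8$ we may therefore \emph{pass} any zero-sum vector supported on $B_k\cap B_l$ from the job of $k$ to the job of $l$, without affecting admissibility or the boundary.

A flow is charged for the mass it moves. Very short moves should be charged in proportion to their length instead, and we account for them separately.

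\begin{definition}{(Shared Cost)}
For a non-negative $\mu\in\mathbb{R}^{\V}$, let $S_r(\mu)$ be the minimum of $\sum_k\|a_k\|_1^2$ over all decompositions $\mu=\sum_k a_k$ in which $a_k\ge0$ is supported on $B_k$.
\end{definition}

\begin{definition}{(Crowd Mover's Cost)}
Let $r>0$ and $\lambda\ge1$. An \emph{$(r,\lambda)$-plan} from $x$ to $x'$ consists of
\begin{enumerate}
\item words $y_1,\dots,y_n$ with $d(x_i,y_i)\le r$ and $S_r\big(\sum_i \frac{d(x_i,y_i)}{r}[x_i]\big)\le\lambda$, and
\item a $\lambda$-admissible flow $j$ of range $r$ with $\partial j=x'-y$ and $\En(j)\le\lambda$.
\end{enumerate}
We define $D(x,x')$ to be the infimum of $r\lambda^2$ over all such plans.
\end{definition}

We call the moves from $x_i$ to $y_i$ \emph{nudges}. A plan remains a plan when $r$ or $\lambda$ is increased.

Nudges alone recover the familiar quantities. For any matching, letting each word bear its own nudge gives $D\le(\sum_i d(x_i,x_i')^2)^{1/2}$, and hence $D\le n\,d_W$. Sharing the work equally gives $D\le\max(\operatorname{diam}\V,\sqrt n\,d_W)$.

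\section{Privacy Using the Crowd Mover's Cost}

Our first theorem says that a cheap plan hides the difference between two documents, whichever private word mechanism is used.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. Let $0<\alpha\le1$ and $0<\delta\le1/2$, and suppose that
\[
  \epsilon D(x,x')\le \frac{c\,\alpha^3}{\ln^4(2n/\delta)} .
\]
Then $K^*(x)\approx_{\alpha,\delta}K^*(x')$ for every $\epsilon d$-private word mechanism $K$.
\end{theorem}

\subsubsection{Proof Sketch}
We divide the tokens into clusters with thin fringes. Moves within a cluster are hidden by the other words near it. This deals with the nudges, and lets us assume that the documents differ only at cluster centres. Each fringe token gives an edge between two clusters, and many unchanged words can be made to act as fair coins on that edge. In effect a Gaussian flow is added to the cluster graph, and the adversary sees it only modulo integer circulations. Inside a core, this reduction erases any real circulation. The whole flow of the plan can therefore be exchanged for its flow of low energy, which the Gaussian hides. The full proof is in Appendix~\ref{app:upper}.

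\subsubsection{Example}
Let $\V=\{1,\dots,m\}^3$ with the Euclidean metric, and let $z$ contain every word once. Take $x=z+[a]$ and $x'=z+[b]$ for opposite corners $a,b$. Every one-to-one matching has $\sum_i d(x_i,x_i')^2\ge\sum_i d(x_i,x_i')\ge m-1$, so bounds based on these sums need $\epsilon$ to be polynomially small.

However, effective resistances in this grid are bounded by a constant~\cite[Chapter~2]{LP}. Giving each grid edge to a token at its lower endpoint turns an electrical flow into a flow of range $1$, with at most $12$ times the energy. So the set of all tokens is an $O(1)$-core, and the electrical flow from $a$ to $b$ is admissible. Thus $D=O(1)$, and the substitution is already hidden when $\epsilon$ is of order $\ell^{-4}$. This is a finite counterpart of the phenomenon in~\cite{PS}.

\section{Distinguishing Mechanism}

We now show that a cheap plan is also necessary.

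\subsection{From Indistinguishability to Flows}

If two documents can produce the same bag, then following each word to its output and back to the other document gives a random whole flow. An average of whole flows need not be admissible. The next lemma rests on the fact that most of these flows lie in a single coset of $\Cir_{r,\lambda}$. It is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:flow}
There is an absolute constant $A$ such that the following holds for $\lambda\ge A\ell$. Let $P:T\to\mathbb{P}(T)$ be a word mechanism which never moves a word further than $r$, and suppose that $\TV(P^*(x),P^*(x'))\le0.995$. Then there is a flow $b$ of range $r$ with $\En(b)\le24$ such that
\[
   j_k=\pm\big(P(t_k)-[t_k]\big)+b_k
\]
is a $\lambda$-admissible flow with boundary $x'-x$. The sign is $+$ for tokens of $x$ and $-$ for tokens of $x'$.
\end{lemma}

\subsection{Mechanism for Separating Documents}

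Consider the truncated metric $\theta(v,w)=\min(1,\epsilon d(v,w)/4)$. As in~\cite{FDM18}, some optimal transport from $x$ to $x'$ under $\theta$ moves whole words. Order the documents so that it matches $x_i$ with $x_i'$, and put $\theta_i=\theta(x_i,x_i')$. Kantorovich duality gives a function $f:\V\to[-\frac12,\frac12]$ which is $1$-Lipschitz for $\theta$ and satisfies
\begin{equation}\label{eq:slack}
  f(x_i)-f(x_i')=\theta_i \qquad\text{for all } i .
\end{equation}
Algorithm~\ref{alg} combines the exponential mechanism~\cite{MT} with a bit biased by $f$.

\begin{algorithm}
\caption{\small Separating Mechanism}\label{alg}
\small
\begin{algorithmic}
\REQUIRE word $v$, parameter $\epsilon$, word set $T$, potential $f$
\STATE select $Y\in T$ with probability $P_0(v)(Y)$ proportional to $e^{-\epsilon d(v,Y)/8}$
\STATE independently select $\beta\in\{-1,1\}$ with mean $f(v)$
\RETURN $(Y,\beta)$
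\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lower}
The mechanism $K$ of Algorithm~\ref{alg} is $\epsilon d$-private. There is an absolute constant $C$ such that, if $\epsilon D(x,x')\ge C\ell^3$, then $\TV(K^*(x),K^*(x'))>0.99$.
\end{theorem}

\begin{proof}
The output $Y$ is $\frac{\epsilon}{4}d$-private, and $\beta$ is $\frac{\epsilon}{2}d$-private because $|f|\le\frac12$. For the second claim, suppose that the distance is at most $0.99$. We construct a plan with $r=O(\ell/\epsilon)$ and $\lambda=O(\ell)$.

Put $R=(8/\epsilon)\ln(2000n^2)$. For $v\in T$ the normalising sum of $P_0(v)$ is at least $1$, so $d(v,Y)>R$ with probability at most $1/(1000n)$. Call pair $i$ \emph{short} if $\theta_i<1$ and \emph{long} otherwise. For a short pair, the privacy of $P_0$ gives the pointwise bound
\begin{equation}\label{eq:ratio}
 |P_0(x_i)-P_0(x_i')|\le\tfrac{\theta_i}{2}\big(P_0(x_i)+P_0(x_i')\big).
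\end{equation}

\emph{Step 1: sharing the work.} Let $\mu=\sum_i\theta_i([x_i]+[x_i'])$. By the minimax theorem,
\[
 S_{2R}(\mu)^{1/2}=\max_{m\ge0,\ \|m\|_2\le1}\ \sum_{v\in T}\mu(v)\min\{m_k: d(t_k,v)\le 2R\}.
\]
Fix a maximising $m$. For $v\in T$ let $\chi(v)=\min\{m_k:d(t_k,v)\le R\}$, and let $\bar\chi(v)$ be the mean of $\chi$ under $P_0(v)$. Then $\bar\chi(v)\ge\frac12\min\{m_k:d(t_k,v)\le2R\}$.

Consider the sum of $\beta\chi(Y)$ over the released bag. Its variance is at most $2$ under either document, since $\chi\le1$ and the output of token $k$ has $\chi(Y)\le m_k$ unless it moves further than $R$. The two means differ by
\[
 \Delta=\sum_i\big(\bar\chi(x_i)f(x_i)-\bar\chi(x_i')f(x_i')\big).
\]
Write $a=\bar\chi(x_i)$ and $a'=\bar\chi(x_i')$. By~\eqref{eq:slack}, the $i$th term equals
\[
 \tfrac12(a+a')\theta_i+\tfrac12(a-a')\big(f(x_i)+f(x_i')\big).
\]
For a long pair we have $f(x_i)=\frac12=-f(x_i')$, so the second summand vanishes. For a short pair it has absolute value at most $\frac14(a+a')\theta_i$, by~\eqref{eq:ratio}. Hence $\Delta\ge\frac18S_{2R}(\mu)^{1/2}$. Thresholding halfway between the means, Chebyshev's inequality gives advantage at least $1-16/\Delta^2$. Therefore $\Delta\le40$ and $S_{2R}(\mu)\le320^2$.

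\emph{Step 2: the plan.} Take $r=4R$. Let $y_i=x_i'$ for short pairs and $y_i=x_i$ for long pairs. Then $d(x_i,y_i)/r\le\theta_i$, so the nudges have shared cost at most $320^2$.

Let $P(v)$ be $P_0(v)$ conditioned on $d(v,Y)\le R$. Then $\TV(P^*(x),P^*(x'))\le0.992$, and Lemma~\ref{lem:flow} supplies an admissible flow with boundary $x'-x$. We leave its part $b$ in place and modify the rest.

For each short pair, subtract the whole job $[x_i']-[x_i]$ at the token $x_i$, which makes the boundary $x'-y$. Then pass the job of the token $x_i'$ to the token $x_i$. The latter now holds $P(x_i)-P(x_i')$, whose norm is at most $\theta_i+1/n$ by~\eqref{eq:ratio}. So each token of pair $i$, short or long, holds a job of norm at most $2\theta_i+1/n$ supported within $2R$ of its word.

Let $\mu=\sum_l a_l$ attain $S_{2R}(\mu)$. Each token $k$ keeps a multiple of its job of norm at most $1/n$, leaving a remainder of norm at most $2\theta_i$. It passes the remainder to the tokens $l$ in proportion to $a_l(t_k)$. This is allowed at range $4R$, and token $l$ receives total norm at most $2\|a_l\|_1$. The resulting flow is admissible and has energy at most $(640+\sqrt{24}+\sqrt2)^2$. This gives the required plan.
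\qed
\end{proof}

Applying Theorem~\ref{thm:upper} with $\alpha=1/4$ and $\delta=1/8$, we obtain the threshold.

\begin{corollary}\label{cor}
For distinct documents $x,x'$ of length $n$, and absolute constants $c,C>0$,
\[
 \frac{c}{\ell^{4}D(x,x')}\le\epsilon^*(x,x')\le\frac{C\ell^3}{D(x,x')} .
\]
\end{corollary}

\subsubsection{Example}
We show that admissibility cannot be dropped. Let $\V$ consist of $m$ internally disjoint paths of $m$ unit edges from $a$ to $b$, with the graph metric. Let $z$ contain every word once, and take $x=z+[a]$ and $x'=z+[b]$. Sending mass $1/m$ along each path gives a flow of range $1$ and energy $4$. Unrestricted splitting would therefore predict a threshold near $1$.

The means of linear scores suggest the same. For any $\epsilon d$-private mechanism with $\epsilon\le1$, the mean of a score changes along an edge by at most $2\epsilon$ times its standard deviation at either endpoint. Averaging over the paths and applying Cauchy--Schwarz, the means of the total score under $x$ and $x'$ differ by at most $4\epsilon$ standard deviations.

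Nevertheless, $P_0$ separates the documents at $\epsilon=m^{-1/4}$. We may condition on no word moving further than $R=O(m^{1/4}\ln m)$, since this has probability tending to $1$. Let $g$ equal $1$ on the first third of each path, fall linearly on the middle third, and equal $0$ on the last third. Let $N_i$ be the centred sum of $g$ over the outputs of the interior words of path $i$. An output at which $g$ is not an integer came from the path on which it lies, so the bag determines each $N_i$ modulo $1$. By Hoeffding's inequality, all $|N_i|<\frac12$ with probability tending to $1$. The adversary then knows every $N_i$ and subtracts them from the total of $g$ over the bag. What remains is a constant which differs by $1$ between $x$ and $x'$.

\subsection{Substituting a Single Word}

Now let $x=z+[a]$ and $x'=z+[b]$ with $a\ne b$ and $z$ arbitrary. Define $D_1$ to be the infimum of $r\lambda^2$ over those $r>0$ and $\lambda\ge1$ for which the two differing tokens lie in a common $\lambda$-core of range $r$.

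This condition can be checked with convex programs. To find the largest core with root $o$, start from all tokens. Repeatedly delete a token which cannot be joined to $o$ with energy at most $\lambda$ by a flow carried by the remaining tokens. No token of a $\lambda$-core with root $o$ is ever deleted. We call this process \emph{peeling}.

Say that a word mechanism is \emph{$R$-faithful} if some function of its output is a word within distance $R$ of its input, except with probability $1/(1000n)$.

\begin{theorem}\label{thm:single}
For documents differing in one word, and an absolute constant $C$:
\begin{enumerate}
\item if $D_1>CR\ell^2$, then every $R$-faithful $K$ has $\TV(K^*(x),K^*(x'))>0.99$;
\item $D/16\le D_1\le C\ell^7D$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The mechanism of~\cite{FDM18} adds Laplace noise in $\mathbb{R}^\kappa$ and rounds to the nearest word. Its noise has Gamma-distributed length, exceeding $t$ with probability at most $2^\kappa e^{-\epsilon t/2}$, so it is $O((\kappa+\ell)/\epsilon)$-faithful. It therefore gives advantage at most $1/2$ when $\epsilon D_1\le c\ell^{-4}$, and advantage above $0.99$ when $\epsilon D_1\ge C(\kappa+\ell)\ell^2$.

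\appendix

\section{Proofs Omitted from Section 4}\label{app:upper}

In this appendix $K$ is $\epsilon d$-private and $L=\ln(2n/\delta)$. The first lemma uses the clone decomposition of~\cite{BBGN,FMT} to hide many local moves at once.

\begin{lemma}\label{lem:local}
Let $w,w'$ be lists of $n$ words, and let $Q$ range over at most $2n$ labels. Each label has a centre $o_Q\in\V$ and a set $G_Q$ of indices, these sets being disjoint. Each index $i$ has a label $Q_i$. Suppose that $w_i$ and $w_i'$ lie within $1/\epsilon$ of $o_{Q_i}$, and also within $1/\epsilon$ of $o_Q$ if $i\in G_Q$. Put $W_Q=\sum_{i:Q_i=Q}d(w_i,w_i')$. There is an absolute constant $A_0$ such that $K^*(w)\approx_{\alpha,\delta}K^*(w')$ whenever
\[
 A_0L\epsilon\Big(\sum_Q\frac{W_Q^2}{1+|G_Q|}\Big)^{1/2}\le\alpha\le1 .
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$, draw independent outputs $Y_i$ from $(1-t)K(w_i)+tK(w_i')$. Let $F(t)$ be the probability that their bag lies in a given event $Z$.

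Put $p=1/(2e)$. By privacy, we can sample $Y_i$ by first choosing one of three exclusive types. With probability $p$ it is drawn from $K(o_{Q_i})$, and we let $A_i$ indicate this type. If $i\in G_Q$, then with probability $p$ it is drawn from $K(o_Q)$. Otherwise it is drawn from the remaining part of its law. Let $U_Q$ be the set of indices drawn from $K(o_Q)$ by one of the first two types.

Write $K(w_i')-K(w_i)=\phi_i\,K(o_{Q_i})$. The density $\phi_i$ has mean zero and satisfies $|\phi_i|\le e\,\epsilon d(w_i,w_i')$. Differentiating the product measure gives
\[
 F'(t)=\sum_i\Ex\big[p^{-1}A_i\phi_i(Y_i)\mathbf 1_Z\big].
\]
Given the types, the outputs indexed by $U_Q$ are independent and identically distributed, and $\mathbf 1_Z$ is symmetric in them. Hence $F'(t)=\Ex[X\mathbf 1_Z]$, where
\[
 X=\sum_{Q:\,U_Q\ne\emptyset}\frac1{|U_Q|}\sum_{l\in U_Q}\Phi_Q(Y_l),
 \qquad \Phi_Q=p^{-1}\sum_{i:Q_i=Q}A_i\phi_i .
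\]
We have $|\Phi_Q|\le2e^2\epsilon W_Q$, and so $|X|\le4e^2n$ always.

By the Chernoff bound, $1+|G_Q|=O(L)\max(1,|U_Q|)$ for all $Q$, except with probability $\delta/(200n)$. Given such types, $X$ is a sum of independent centred terms. For large $A_0$, Hoeffding's inequality gives $|X|\le\alpha$ except with probability $\delta/(200n)$. Thus $|F'(t)|\le\alpha F(t)+\delta/e$. Integrating in each direction proves the lemma.
\qed
\end{proof}

The next lemma concerns ordinary flows on an oriented multigraph with unit resistances. We use $\partial$ for the net inflow at the vertices, so that circulations again have $\partial z=0$. The counting argument follows the proof of the dual Sudakov inequality~\cite[Section~3.3]{LT}. Easo et al.~\cite{EST} count cutsets with the free field in a similar way.

\begin{lemma}\label{lem:smooth}
Let a connected multigraph have $m$ edges, and suppose that every vertex has effective resistance at most $\gamma$ to a root $o$, where $\gamma\ge1$. Let $\Lambda$ be its lattice of integer circulations, and let $\xi\sim N(0,s^2I_m)$. For every real circulation $z$, the laws of $\xi$ and $\xi+z$ modulo $\Lambda$ are within total variation distance $16m\,e^{-s^2/(18\gamma)}$.
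\end{lemma}

\begin{proof}
Put $q=8m\,e^{-s^2/(18\gamma)}$. We may assume that $q\le\frac12$. The component of $\xi$ orthogonal to the circulations is independent of the rest and is unaffected by $z$. So it suffices to show that the other component, modulo $\Lambda$, is within distance $q$ of uniform. Its Fourier coefficients are $e^{-2\pi^2s^2\|w\|_2^2}$ for $w$ in the dual lattice $\Lambda^*$. It is therefore enough to prove
\begin{equation}\label{eq:kraft}
 \sum_{w\in\Lambda^*}e^{-2\pi^2s^2\|w\|_2^2}\le\frac1{1-q}\le1+2q .
\end{equation}

Regard each edge as a unit interval. Any $w\in\Lambda^*$ has an integer sum around every cycle, so $\Psi_w(v)=\exp(2\pi\mathrm{i}\int_o^v w)$ is a well-defined continuous function on the graph. Its Dirichlet energy is $4\pi^2\|w\|_2^2$. If $w\ne w'$, then $\Psi_w/\Psi_{w'}$ has non-zero winding number on some cycle and so takes the value $-1$. Hence $\|\Psi_w-\Psi_{w'}\|_\infty=2$.

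Let $\phi_1,\phi_2$ be independent Gaussian free fields on this metric graph, pinned to zero at $o$~\cite{Lup}. Each is the discrete free field, interpolated linearly, plus an independent standard Brownian bridge on every edge. The variance at a vertex is its resistance to $o$, and the squared Cameron--Martin norm is the Dirichlet energy. Put $\phi=(\phi_1+\mathrm{i}\phi_2)/s$. If all vertex values and bridges are below $s/3$ in absolute value, then $\|\phi\|_\infty<1$. A union bound gives $\Pr[\|\phi\|_\infty<1]\ge1-q$.

This event is symmetric, so the Cameron--Martin formula and Jensen's inequality give
\[
 \Pr\big[\|\phi-(\Psi_w-1)\|_\infty<1\big]\ge e^{-2\pi^2s^2\|w\|_2^2}(1-q).
\]
The events on the left are disjoint for distinct $w$. Summing proves~\eqref{eq:kraft}.
\qed
\end{proof}

We also need to extract Gaussian noise from coin tosses. Write $\lfloor t\rceil=\lfloor t+\frac12\rfloor$.

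\begin{lemma}\label{lem:coins}
Let $s,m,N$ be positive integers with $N\ge32s^2m$. Then $\mathrm{Bin}(N,\frac12)$ is within total variation distance $(3/4)^m+2e^{-32s^2}$ of the law of $\lfloor\xi\rceil+\eta$, where $\xi\sim N(0,s^2)$ and $\eta$ is some independent integer-valued variable.
\end{lemma}

\begin{proof}
Let $h=16s^2$. For $|k|\le h/2$, a block of $2h$ fair coins has $h+k$ heads with probability at least
\[
 \frac1{2\sqrt h}\Big(1-\frac{|k|}{h}\Big)^{|k|}\ge\frac1{8s}e^{-k^2/(8s^2)} .
\]
On the other hand, $\Pr[\lfloor\xi\rceil=k]\le e^{-k^2/(8s^2)}/(\sqrt{2\pi}s)$. Let $g$ be the law of $\lfloor\xi\rceil$ conditioned on $|\lfloor\xi\rceil|\le h/2$. The excluded event has probability at most $2e^{-32s^2}$, so the law of the centred block count dominates $g/4$. We may thus sample each of $m$ disjoint blocks from $g$ with probability $1/4$, and from a residual law otherwise. Except with probability $(3/4)^m$, some block is sampled from $g$. Take the first such block, and let $\eta$ be the rest of the count.
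\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix an $(r,\lambda)$-plan $(y,j)$ with $\epsilon r\lambda^2\le2c\alpha^3/L^4$, and a whole flow $J$ with $j-J\in\Cir_{r,\lambda}$. For a large absolute constant $A$, put
\[
 s=\big\lceil A\sqrt{\lambda L}/\alpha\big\rceil \qquad\text{and}\qquad M=32\lceil As^2L\rceil .
\]
The constant $c$ is chosen after $A$. We call an error \emph{negligible} if it is at most $\delta/(100n)$.

\emph{Step 1: clusters.} Start with a pool containing all tokens. While the pool is non-empty, form a cluster $Q$ as follows. Let $o_Q$ be the word of any token in the pool. Take the least $t\in\{0,2r,4r,\dots\}$ such that enlarging the radius about $o_Q$ from $t$ to $t+2r$ multiplies the number of pool tokens in the ball by at most $1+1/M$. Then $t=O(rML)$.

The \emph{interior} $I_Q$ consists of the pool tokens within distance $t$. The \emph{fringe} $F_Q$ consists of the other pool tokens within distance $t+2r$, so $|F_Q|\le|I_Q|/M$. Every word $v$ within distance $t+r$ which has no home yet is given the \emph{home} $h(v)=Q$. Finally, remove $I_Q$ from the pool. We claim that
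\begin{equation}\label{eq:home}
 \text{every $v\in B_k$ has a home, and } k\in I_{h(v)}\cup F_{h(v)} .
\end{equation}
Indeed, $v$ receives its home no later than the round in which $k$ is removed. In the round when $v$ receives it, $k$ is in the pool and within $t+2r$ of the centre.

For $\mu\in\mathbb{R}^{\V}$, write $\mu(Q)$ for its total over the words with home $Q$. Suppose $\mu=\sum_k a_k$ as in the definition of $S_r$. By~\eqref{eq:home} and Cauchy--Schwarz, $\mu(Q)^2\le2|I_Q|\sum_ka_k(Q)^2$. Therefore
\begin{equation}\label{eq:share}
 \sum_Q\frac{\mu(Q)^2}{|I_Q|}\le2S_r(\mu).
\end{equation}

\emph{Step 2: crowds.} Write $y=z+u$ and $x'=z+u'$, where the bags $u,u'$ have disjoint supports. Then $u+u'=|\partial j|\le\sum_k|j_k|$ pointwise, so $S_r(u+u')\le\lambda$. Each element of $z$ corresponds to two tokens within distance $r$ of it, one from each document. Each other token, which we call \emph{changed}, corresponds to its own element of $u+u'$ within distance $r$.

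Let $U$ be any set of at least $8\lambda$ tokens, and let $U_t$ be the set of tokens within $2rt$ of $U$. Some integer $t\le\log_2(2n)$ has $|U_{t+1}|\le2|U_t|$. The number of changed tokens in $U_t$ is then at most
\[
 \sum_{k\in U_{t+1}}\|j_k\|_1\le\sqrt{2\lambda|U_t|}\le|U_t|/2 .
\]
So at least $|U|/4$ elements of $z$ lie within $2r\log_2(2n)+r$ of $U$.

The interiors are disjoint. By Hall's theorem, the clusters with $|I_Q|\ge8\lambda$ therefore have disjoint \emph{crowds} $G_Q$, each consisting of $\lfloor|I_Q|/4\rfloor\ge|I_Q|/8$ elements of $z$ within that distance of $I_Q$. Give the other clusters empty crowds. In both cases $1+|G_Q|\ge|I_Q|/(8\lambda)$.

Choose $\rho=O(rML)=O(r\lambda L^3/\alpha^2)$ so that $r\le\rho/3$ and so that the interior, fringe and crowd of each $Q$, and all words with home $Q$, lie within $\rho/3$ of $o_Q$. Then $\epsilon\rho\lambda L=O(c\alpha)$. In particular we may assume that $\epsilon\rho\le\ln2$.

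\emph{Step 3: local moves.} Form $\hat u$ and $\hat u'$ by moving each word of $u$ and $u'$ to the centre of its home. We apply Lemma~\ref{lem:local} to the three pairs
\[
 (x,\,y),\qquad (y,\,z+\hat u),\qquad (x',\,z+\hat u'),
\]
labelling each index by the home of its word in the first list. In each case $W_Q\le\rho\mu(Q)$ for some $\mu$ with $S_r(\mu)\le\lambda$. By~\eqref{eq:share},
\[
 \sum_Q\frac{W_Q^2}{1+|G_Q|}\le16\rho^2\lambda^2 .
\]
For small $c$, each pair is thus indistinguishable with parameter $\alpha/4$ and negligible error. It remains to compare $z+\hat u$ with $z+\hat u'$.

\emph{Step 4: the cluster graph.} Let $Q(k)$ be the cluster whose interior contains $k$. Define a multigraph $H$ on the clusters, with an edge $(k,Q)$ from $Q(k)$ to $Q$ for each $k\in F_Q$. It has at most $2n$ edges. Any flow $g$ of range $r$ induces a flow $\Pi g$ on $H$, with value $g_k(Q)$ on the edge $(k,Q)$. By~\eqref{eq:home}, and because jobs sum to zero,
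\[
 (\partial\Pi g)(Q)=(\partial g)(Q) \qquad\text{and}\qquad \|\Pi g\|_2^2\le\En(g).
\]
So $\Pi J$ is integer-valued and $\partial\Pi J=\hat u'-\hat u$, identifying clusters with their centres.

Let $C$ be a $\lambda$-core with root $o$. Let $H_C$ be the subgraph formed by the vertices $Q(k)$ and the edges $(k,Q)$ for $k\in C$. By Thomson's principle, the resistance in $H_C$ from $h(t_k)$ to $h(t_o)$ is at most $\lambda$ for each $k\in C$. Every vertex of $H_C$ is within two edges of some such $h(t_k)$. Hence Lemma~\ref{lem:smooth} applies to $H_C$ with $\gamma=3\lambda$, and its error is negligible.

Let $\xi$ have independent $N(0,s^2)$ coordinates on the edges of $H$, and let $\Lambda$ be the lattice of integer circulations of $H$. The difference $\Pi J-\Pi j$ is a sum of at most $2n$ real circulations, one on $H_C$ for the largest core $C$ at each root. The lattice of $H_C$ is contained in $\Lambda$, and total variation is invariant under translation. So, modulo $\Lambda$, the laws of $\xi+\Pi J$ and $\xi+\Pi j$ differ by at most $2n$ negligible errors.

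Finally, $\|\Pi j\|_2\le\sqrt\lambda$. Gaussian noise hides a shift of norm $\Delta$ with parameters $(\alpha',\delta')$ when $\alpha'<1$ and $s>\Delta\sqrt{2\ln(1.25/\delta')}/\alpha'$~\cite[Theorem~A.1]{DR}. Thus $\xi+\Pi j$ and $\xi$ are indistinguishable with parameter $\alpha/4$ and negligible error.

\emph{Step 5: words as coins.} If $F_Q$ is non-empty then $|I_Q|\ge M|F_Q|\ge8\lambda$, and so $|G_Q|\ge M|F_Q|/8$. We can therefore give each edge $(k,Q)$ its own $M/8$ elements of $z$. Any such word $v$ is within $\rho$ of both $o_Q$ and $o_{Q(k)}$, so
\[
 K(v)\ge\tfrac14K(o_Q)+\tfrac14K(o_{Q(k)}).
\]
We may thus sample its output as follows. With probability $\frac12$ the word is \emph{active}: it is replaced by a uniformly chosen one of the two centres, and then $K$ is applied. Otherwise its output is drawn from a residual law.

Use the same active set for both documents, and condition on it. Up to one negligible error per edge, every edge has at least $M/32$ active words. Let $b_e$ be the number which choose the head of the edge $e$. These counts are independent binomials. For some fixed vector $w$, the bags of centres arising from the active words together with $\hat u$ or $\hat u'$ are, respectively,
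\[
 w+\partial b \qquad\text{and}\qquad w+\partial(b+\Pi J).
\]
The released bag is obtained from either by the same random procedure.

By Lemma~\ref{lem:coins} we may replace $b$ by $\lfloor\xi\rceil+\eta$, with $\eta$ independent of $\xi$, at one negligible error per edge for each document. Now $\lfloor\xi\rceil+\Pi J=\lfloor\xi+\Pi J\rceil$, and $\partial\lfloor\xi\rceil$ depends only on $\xi$ modulo $\Lambda$. So Step~4 applies, and compares $z+\hat u$ with $z+\hat u'$ with parameter $\alpha/4$.

Chaining the four comparisons gives total parameter $\alpha$. There are at most $12n$ negligible errors, and chaining multiplies each by at most $e^{\alpha}\le e$. Their sum is less than $\delta$.
\qed
\end{proof}

\section{Proofs Omitted from Section 5}\label{app:lower}

We first show that two explanations of the same bag differ only inside cores.

Fix a range $r$ and a set $U$ of $m$ tokens. For each $k\in U$ let $P_k$ and $P_k'$ be distributions on $T$. Call $k$ \emph{ordinary} if $P_k=P_k'$ and this distribution is supported on $B_k$. For a list $Z\in T^m$ and a bijection $\sigma:U\to\{1,\dots,m\}$, put
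\[
 w(Z,\sigma)=\frac1{m!}\prod_{k\in U}P_k(Z_{\sigma k}) \qquad\text{and}\qquad p(Z)=\sum_\sigma w(Z,\sigma).
\]
Thus $p$ is the law of the shuffled outputs, and $\sigma$ records which token produced each entry. Define $w'$ and $p'$ in the same way from the $P_k'$. Give each triple $(Z,\sigma,\tau)$ the mass
\[
 \frac{w(Z,\sigma)\,w'(Z,\tau)}{\max(p(Z),p'(Z))},
\]
with $0/0=0$. The total mass is $1-\TV(p,p')$. A \emph{run} of a triple is a sequence $k_1,\dots,k_l$ of distinct ordinary tokens with $\tau k_i=\sigma k_{i+1}$ for all $i<l$.

\begin{lemma}\label{lem:runs}
For $\lambda\ge64$, the triples having a run which lies in no $\lambda$-core have total mass at most $3(2n)^5e^{-\lambda/64}$.
\end{lemma}

\begin{proof}
For each ordinary token $o$, fix an execution of peeling with root $o$, started from the set of ordinary tokens. It ends with a $\lambda$-core. Suppose that it deletes $k$ when the current set is $C$. On zero-sum vectors supported on $B_i$, the norm dual to $\|\cdot\|_1$ is half the oscillation on $B_i$. So by duality there is a function $g$ on $\V$ with
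\[
 g(t_k)-g(t_o)=1 \qquad\text{and}\qquad \sum_{i\in C}(\osc_{B_i}g)^2\le4/\lambda .
\]
Let $X(Z,\sigma)=\sum_{i\in C}g(Z_{\sigma i})$. Call $(Z,\sigma)$ \emph{atypical} for $(o,k)$ if $X$ differs by at least $\frac14$ from its mean under $w$. By Hoeffding's inequality this has $w$-probability at most $\zeta=2e^{-\lambda/32}$. So the triples in which $(Z,\sigma)$ is atypical for some $(o,k)$ have mass at most $(2n)^2\zeta$, and we discard them.

Consider a remaining triple with a run which lies in no core. Let $o=k_1$, and let $k$ be the token of the run which is deleted first in the peeling for $o$. Truncate the run so that $k_l=k$. It lies in the set $C$ associated with $(o,k)$. Put $s=\sigma k_1$ and $s'=\tau k_l$. Since $Z_s\in B_o$ and $Z_{s'}\in B_k$,
\[
 g(Z_{s'})-g(Z_s)\ge1-4/\sqrt\lambda\ge\tfrac12 .
\]

We now exchange the two outputs of each token on the run. Let $Z^+$ be $Z$ with entry $s$ overwritten by $Z_{s'}$, and let $Z^-$ be $Z$ with entry $s'$ overwritten by $Z_s$. Define bijections $\tilde\sigma,\tilde\tau$ which agree with $\sigma,\tau$ off the run, and on it satisfy
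\[
 \tilde\sigma k_i=\tau k_i\ \ (i<l),\quad \tilde\sigma k_l=s,\qquad
 \tilde\tau k_i=\sigma k_i\ \ (i>1),\quad \tilde\tau k_1=s' .
\]
The tokens of the run are ordinary, so
\[
 w(Z,\sigma)\,w'(Z,\tau)=w(Z^+,\tilde\sigma)\,w'(Z^-,\tilde\tau).
\]
For fixed $Z,o,k,s,s'$, the map $(\sigma,\tau)\mapsto(\tilde\sigma,\tilde\tau)$ is injective, since we recover the run by iterating $\tilde\tau^{-1}\tilde\sigma$ from $o$ until $k$ is reached. Moreover, the change in $X$ telescopes:
\[
 X(Z^+,\tilde\sigma)-X(Z,\sigma)=g(Z_{s'})-g(Z_s)\ge\tfrac12 .
\]
Hence $(Z^+,\tilde\sigma)$ is atypical for $(o,k)$.

Let $q(Z)$ be the sum of $w(Z,\sigma)$ over the $\sigma$ which are atypical for $(o,k)$. The triples under consideration with the given $Z,o,k,s,s'$ have mass at most
\[
 \min\Big\{\min(p(Z),p'(Z)),\ \frac{q(Z^+)\,p'(Z^-)}{\max(p(Z),p'(Z))}\Big\}\le\sqrt{q(Z^+)\,p'(Z^-)} .
\]
The maps $Z\mapsto Z^\pm$ are at most $|T|$-to-one, and $|T|\le2n$. By Cauchy--Schwarz, the sum over $Z$ is at most $2n\sqrt\zeta$. There are at most $(2n)^4$ choices of $o,k,s,s'$. The total mass is thus at most $(2n)^5\sqrt\zeta+(2n)^2\zeta$, which gives the claim.
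\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:flow}]
For an assignment $\omega$ of outputs to all $2n$ tokens, let $F(\omega)$ be the whole flow with jobs $[\omega_k]-[t_k]$. We first show that, for the joined document $x+x'$, the bag nearly determines $F(\omega)$ modulo $\Cir_{r,\lambda}$.

Apply Lemma~\ref{lem:runs} to all tokens, with $P_k=P_k'=P(t_k)$. The masses form a probability distribution, under which $\sigma$ and $\tau$ give two conditionally independent samples of $\omega$ given its bag. Each cycle of $\sigma^{-1}\tau$ is a run, and the two flows differ by one circulation for each cycle. So they lie in the same coset of $\Cir_{r,\lambda}$ except with probability $\gamma=3(2n)^5e^{-\lambda/64}$. The largest atom of a distribution is at least its collision probability. Hence, except with probability $\gamma$, the flow $F(\omega)$ lies in the most likely coset given the bag, with ties broken in a fixed way.

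The laws $P^*(x)$ and $P^*(x')$ have common mass at least $1/200$. Draw a bag from their normalised minimum. Then draw outputs $\omega$ for the tokens of $x$, and $\omega'$ for those of $x'$, each conditioned on producing this bag. Each of $\omega,\omega'$ has density at most $200$ with respect to its original product law. Define the whole flow $J(\omega,\omega')$ with jobs
\[
 [\omega_k]-[t_k] \ \text{ for tokens of } x, \qquad [t_k]-[\omega'_k]\ \text{ for tokens of } x' .
\]
Its boundary is $x'-x$.

Take two independent copies $(\omega^1,\omega'^1)$ and $(\omega^2,\omega'^2)$. The crossed assignments $(\omega^1,\omega'^2)$ and $(\omega^2,\omega'^1)$ produce the same bag. Each has density at most $200^2$ with respect to the product law for $x+x'$. Therefore
\[
 J(\omega^1,\omega'^1)-J(\omega^2,\omega'^2)=F(\omega^1,\omega'^2)-F(\omega^2,\omega'^1)\in\Cir_{r,\lambda}
\]
except with probability $2\cdot200^2\gamma$, which is at most $\frac12$ for large $A$. It follows that a single coset contains $J(\omega,\omega')$ with probability at least $\frac12$.

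Condition on this event, and let $j$ be the conditional mean of $J(\omega,\omega')$. The coset is convex and contains a whole flow, so $j$ is admissible, and $\partial j=x'-x$. The flow $j$ has the stated form, where $\pm b_k$ is the conditional law of the output of token $k$ minus $P(t_k)$.

After conditioning, each of $\omega,\omega'$ has relative entropy at most $\ln400$ from its product law. Relative entropy from a product law is at least the sum of the relative entropies of the marginals. Pinsker's inequality now gives $\En(b)\le4\ln400<24$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:single}]
For the first part, let $K$ be $R$-faithful with $\TV(K^*(x),K^*(x'))\le0.99$. Decode each output, round it to the nearest word of $T$, and condition on the result lying within $2R$ of the input. This gives a mechanism $P$ on $T$ with $\TV(P^*(x),P^*(x'))\le0.992$.

Write $k_a$ and $k_b$ for the two differing tokens. Apply Lemma~\ref{lem:runs} at range $2R$ to the tokens of $x$, with $P_k=P_k'=P(t_k)$ except that $P'_{k_a}=P(b)$. The total mass is at least $0.008$. So for some $\lambda=O(\ell)$ with $\lambda\ge64$, there is a triple of positive mass each of whose runs lies in a $\lambda$-core.

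Let $k_a,k_1,\dots,k_l$ be the cycle of $\sigma^{-1}\tau$ through $k_a$. If $l=0$ then $B_{k_a}$ meets $B_{k_b}$, and the two tokens form an $8$-core. Otherwise the run $k_1,\dots,k_l$ lies in a $\lambda$-core. Also $B_{k_1}$ meets $B_{k_b}$ at $Z_{\tau k_a}$, and $B_{k_l}$ meets $B_{k_a}$ at $Z_{\sigma k_a}$. Adding $k_a$ and $k_b$ gives a core with parameter $(\sqrt\lambda+\sqrt8)^2\le2\lambda$. Hence $D_1=O(R\ell^2)$.

For the second part, suppose that $k_a$ and $k_b$ lie in a $\lambda$-core. It carries a flow with boundary $[b]-[a]$ and energy at most $4\lambda$. So $a$ and $b$ are joined by a chain of overlapping balls of the core, and the core carries a whole flow with the same boundary. The two flows differ by a circulation in the core. This is an $(r,4\lambda)$-plan without nudges, and so $D\le16D_1$.

Finally, by Theorem~\ref{thm:upper} the exponential mechanism $P_0$ gives distance at most $\frac12$ when $\epsilon$ is a small constant multiple of $1/(\ell^4D)$. It is $O(\ell/\epsilon)$-faithful on $T$, which is all that the first part uses. Therefore $D_1=O(\ell^7D)$.
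\qed
\end{proof}

\end{document}
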